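# On Supporting Both Literal Quantifiers in One Circuit: A Threshold for Sentential Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Literals can be quantified from a Sentential Decision Diagram (SDD) in linear time by replacing leaves of a circuit with constants. The existential and universal procedures use two different circuits, however. We study when one circuit can serve both. If every decision node has at most three elements, such a circuit can be built in linear time, as it can for Decision-DNNFs. With four elements, the cost can be exponential. For infinitely many $n$, we construct a canonical SDD over $n$ variables, of size $O(n^2)$ and with at most four elements per node, such that every equivalent NNF circuit supporting both quantifiers by leaf replacement has size $2^{\Omega(n^{1/3}/\log^{2/3}n)}$. The bound is unconditional and assumes neither decomposability nor determinism. It holds even if only one fixed universal and one fixed existential quantification must be supported. It also shows that each of the two types of static hazard can be cheap to remove, while removing both is exponentially expensive.

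## 1. Introduction

The simplest way to eliminate a literal from a circuit is to overwrite it with a constant. Whether this computes a quantification depends on the form of the circuit. Overwriting with $\top$ performs existential quantification on decomposable circuits and on some relaxations of them (Akshay et al., 2019). Darwiche and Marquis (2021) introduced universal literal quantification and showed that it amounts to overwriting with $\bot$ when disjuncts share no variables.

This gave them linear-time procedures for both quantifiers on Decision-DNNFs and on SDDs. In each case, the existential procedure runs on the given circuit and the universal procedure runs on a rewritten one. They observed that efficiently interleaving the quantifiers would imply P = NP. We consider a more modest improvement, which involves no interleaving: can one rewriting serve both procedures?

The question has a direct meaning for classifiers. A population is a partial assignment to the features, and it is positive, negative or undecided. A circuit serves both quantifiers exactly when one pass of three-valued evaluation classifies every population correctly. In switching theory, such circuits are called *hazard-free* (Huffman, 1957; Eichelberger, 1965).

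For Decision-DNNFs, it suffices to add consensus terms. We extend this to SDDs with up to three elements per decision node. Our main result is that it cannot be extended to four, by any construction. The two languages therefore differ exponentially on this question, although they behave alike when each quantifier is taken alone.

The closest earlier lower bounds are those of Ikenmeyer et al. (2019) and Jukna (2021). They show that a function with small circuits may have only large hazard-free circuits, by finding a *hazard derivative* of high monotone complexity. In the language of explainable AI, they find a decision whose complete reason has no small monotone circuit. That method cannot apply here, since the complete reasons of an SDD have linear size. Ikenmeyer, Komarath and Saurabh (2023) and London Arazi and Shpilka (2024) go beyond the derivative method for formulas. We know of no earlier superpolynomial lower bound for a function that has a small circuit for each quantifier separately.

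Our construction uses three known ingredients:

- A violated constraint in an inconsistent parity system can be found by binary search. This is folklore (see Itsykson & Sokolov, 2020).
- The primes of an SDD can compute an address for its subs to read (Bova, 2016).
- Parity systems composed with pointers are hard for monotone circuits (Garg et al., 2020; Göös et al., 2019; de Rezende & Vinyals, 2025).

What is new is that the binary search fits into a canonical SDD with four elements per node, and that supporting two quantifications of this SDD forces a circuit to solve the hard monotone problem.

Section 2 fixes notation and Section 3 defines quantification by substitution. Section 4 treats three elements and Section 5 treats four. Section 6 gives the consequences for populations and hazards, and Section 7 concludes. All proofs are in Appendixes A and B.

## 2. Preliminaries on Quantifiers and Circuits

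The literals of variable $X$ are $x$ and $\bar x$. For a set of literals $L$, we let $\bar L=\{\bar\ell:\ell\in L\}$. A *term* is a set of literals over distinct variables, read as their conjunction. A *world* is a term that mentions every variable. Logarithms are in base 2.

An *NNF circuit* has literals and constants at its leaves, and $\wedge$ or $\vee$ at its other nodes. Its *size* is its number of edges. We call it *monotone* if it has no negative literals. It is *decomposable* if the children of each $\wedge$-node share no variables. A *Decision-DNNF* is a decomposable NNF circuit whose $\vee$-nodes have the form $(x\wedge\alpha)\vee(\bar x\wedge\beta)$.

A *vtree* is a full binary tree whose leaves are the variables. An *SDD* for a vtree is a constant, a literal, or a *decision node*
$$(p_1\wedge s_1)\vee\dots\vee(p_a\wedge s_a)$$
attached to an internal vtree node (Darwiche, 2011). The *primes* $p_i$ are SDDs for the left subtree of that node. They are consistent, pairwise inconsistent, and their disjunction is valid. The *subs* $s_i$ are SDDs for the right subtree. Each pair $(p_i,s_i)$ is an *element*. The *arity* of an SDD is the largest number of elements in any of its decision nodes.

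An SDD is *compressed* if the subs of each node are pairwise inequivalent. It is *trimmed* if no node has the form $\top\wedge\alpha$ or $(\alpha\wedge\top)\vee(\neg\alpha\wedge\bot)$. Each function has a unique compressed and trimmed SDD for each vtree, called *canonical*. If every left child in the vtree is a leaf, the vtree is *right-linear*. The canonical SDD then corresponds to the reduced OBDD, has proportional size, and has arity at most two (Darwiche, 2011).

Literal quantification is defined by
$$\forall\ell\cdot\varphi=(\ell\vee(\varphi|\bar\ell))\wedge(\varphi|\ell),\qquad \exists\ell\cdot\varphi=(\varphi|\ell)\vee(\bar\ell\wedge(\varphi|\bar\ell)),$$
where $\varphi|\ell$ denotes conditioning. Quantifiers of the same type commute, so one can quantify a set $L$, which may contain both literals of a variable. By Theorems 4 and 5 of Darwiche and Marquis (2021), every world $\omega$ satisfies
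$$\omega\models\forall L\cdot\varphi\iff\omega\setminus\bar L\models\varphi,\qquad\quad \omega\models\exists L\cdot\varphi\iff\omega\setminus\bar L\not\models\neg\varphi.\tag{1}$$

## 3. Quantification by Substitution

**Definition 1.** An NNF circuit $\Gamma$ *supports* $\forall L$ if replacing its leaves in $\bar L$ with $\bot$ gives a circuit equivalent to $\forall L\cdot\Gamma$. It *supports* $\exists L$ if replacing its leaves in $L$ with $\top$ gives a circuit equivalent to $\exists L\cdot\Gamma$. It is *two-sided* if it supports $\forall L$ and $\exists L$ for every $L$.

Take $\Delta=(x\wedge y)\vee(\bar x\wedge z)$. It supports $\exists x$, giving $y\vee(\bar x\wedge z)$. It does not support $\forall x$, since substitution gives $x\wedge y$ instead of $(x\vee z)\wedge y$. The equivalent circuit $(x\vee z)\wedge(\bar x\vee y)$ supports $\forall x$ but not $\exists x$. The circuit $\Delta\vee(y\wedge z)$ is two-sided.

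In these terms, Section 6 of Darwiche and Marquis (2021) proves two facts. Every SDD or Decision-DNNF supports all existential quantifications. It also has an equivalent NNF circuit of linear size that supports all universal quantifications.

We will use a test for these properties. For any set of literals $A$, let $\Gamma(A)$ be the value of $\Gamma$ when exactly the literal leaves in $A$ are true. This value is monotone in $A$. For a term $\gamma$, let $\gamma^+=\{\ell:\bar\ell\notin\gamma\}$ be the set of literals that $\gamma$ does not contradict.

**Proposition 1.** Consider the following conditions on an NNF circuit $\Gamma$ and a formula $\varphi$:

- (a) $\Gamma(\gamma)=1$ for every term $\gamma\models\varphi$.
- (b) $\Gamma(\gamma^+)=0$ for every term $\gamma\models\neg\varphi$.

If both hold, then $\Gamma$ is equivalent to $\varphi$. A circuit equivalent to $\varphi$ supports every $\forall L$ iff (a) holds, and supports every $\exists L$ iff (b) holds.

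## 4. Decisions with Three Elements

**Theorem 1.** Given a Decision-DNNF, or an SDD of arity at most three, one can construct an equivalent two-sided NNF circuit in linear time.

The construction rewrites each decision node as
$$\bigvee_{\emptyset\ne I\subseteq\{1,\dots,a\}}\Big(p_I\wedge\bigwedge_{i\in I}s_i\Big),\qquad\text{where }p_I\text{ is equivalent to }\bigvee_{i\in I}p_i.\tag{2}$$
For a decision on a variable, this is the classical addition of a consensus term. It is used by Jukna (2021), and by Darwiche and Hirth (2020) on Decision-DNNFs.

The rewriting needs a two-sided circuit for each $p_I$, and a disjunction of two-sided circuits need not be two-sided. When $a\le3$ no disjunction is needed, because each $p_I$ is a prime, the negation of a prime, or $\top$. When $a=4$ we meet $p_1\vee p_2$, which is none of these. We next show that this obstacle cannot be avoided.

## 5. Decisions with Four Elements

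**Theorem 2.** For infinitely many $n$, one can construct in time polynomial in $n$ an SDD $\Delta$ over $n$ variables and two sets of literals $L_1,L_2$ such that:

1. $\Delta$ is canonical, has arity at most four, and has size $O(n^2)$.
2. Every NNF circuit equivalent to $\Delta$ that supports both $\forall L_1$ and $\exists L_2$ has size $2^{\Omega(n^{1/3}/\log^{2/3}n)}$.

That is, the rewriting may take unlimited time, may output any NNF circuit, and may know the two queries in advance. Its output must still be exponentially large. Combining this with Theorem 1 gives a separation inside the SDD language.

**Corollary 1.** Every SDD of arity at most three that is equivalent to $\Delta$, for any vtree, has size $2^{\Omega(n^{1/3}/\log^{2/3}n)}$.

### 5.1 The Classifier

Let $G=(V,E)$ be a simple 3-regular graph on $k$ vertices in which every set $W$ of at most $k/2$ vertices has at least $\eta|W|$ outgoing edges. For some constant $0<\eta\le1$, an infinite family of such graphs can be constructed in polynomial time (Morgenstern, 1994). We assume throughout that $k$ is large. Fix a vertex $v_0$, and fix an order on the two endpoints of each edge.

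A *label* for vertex $v$ assigns a bit to each of its three edges. The sum of these bits must be odd if $v=v_0$ and even otherwise, so each vertex has four labels. A *labeling* $\lambda$ chooses one label per vertex. It *violates* an edge if the two endpoints give that edge different bits. Summing all bits of all labels shows that every labeling violates an odd number of edges.

Let $r=\lceil\log|E|\rceil$ and name the edges by distinct strings in $\{0,1\}^r$. For a string $\alpha$, let $\pi_\alpha(\lambda)$ be the parity of the number of violated edges whose name starts with $\alpha$. Start from the empty string $\alpha$ and repeat the following step $r$ times: append 0 if $\pi_{\alpha0}(\lambda)=1$, and append 1 otherwise. Each step preserves $\pi_\alpha(\lambda)=1$, so we end at the name of a violated edge $e(\lambda)$.

Let $m$ be the least power of two with $m\ge16Bk\log k$, where $B$ is the absolute constant of Lemma 2. We identify $[m]$ with the strings of $\log m$ bits. Let $h=r+2\log m$, and call a string in $\{0,1\}^h$ an *address*. The classifier has four kinds of variables.

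| Kind | Number | Content |
|---|---|---|
| Pointer | $k\log m$ | an index $x(v)\in[m]$ for each vertex $v$ |
| Table | $2km$ | a label $y(v,a)$ for each $v\in V$ and $a\in[m]$ |
| Data | $2^h$ | a bit $Z_\rho$ for each address $\rho$ |
| Mask | $h$ | bits $T_1,\dots,T_h$ |

Hence $n=\Theta(km^2)=\Theta(k^3\log^2k)$.

The pointers select the labeling $\lambda(v)=y(v,x(v))$ from the table. If $e(\lambda)$ has endpoints $u,v$, the *selected address* is $\sigma=(e(\lambda),x(u),x(v))$. We define
$$\Delta=Z_\sigma\oplus\sigma_1T_1\oplus\dots\oplus\sigma_hT_h.$$

### 5.2 A Small Canonical SDD

**Proposition 2.** For a suitable vtree, the canonical SDD of $\Delta$ has arity at most four and size $O(n^2)$. It can be constructed in polynomial time.

The SDD has $h$ layers of decision nodes, one per mask variable, with OBDDs below them. A node for function $g$ in the layer of $T$ has subs $\top,\bot,t,\bar t$. Its first two primes are $\forall T\cdot g$ and $\forall T\cdot\neg g$. The other two describe the antecedents of the boundary rules of $g$ that infer $t$ and $\bar t$, in the sense of Darwiche and Marquis (2021). The masks make the four subs distinct, so compression does not merge the primes.

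### 5.3 Two Queries That Cannot Share a Small Circuit

Let $L_1$ contain both literals of each table variable and all positive data literals. Let $L_2$ contain both literals of each pointer variable and all negative data literals.

For pointers $x$ and a table $y$, define two sets of addresses:
$$P_x=\{(e,x(u),x(v)): e=uv\in E\},$$
$$N_y=\{(e,a,a'): e=uv\in E,\text{ and }y(u,a),\,y(v,a')\text{ give }e\text{ the same bit}\}.$$
The address selected by $x$ and $y$ always lies in $P_x\setminus N_y$. We view a set of addresses as an assignment to the data variables. A *separator* is a monotone circuit over these variables that accepts every $P_x$ and rejects every $N_y$.

**Proposition 3.** An NNF circuit for $\Delta$ that supports $\forall L_1$ and $\exists L_2$ becomes a separator when some of its leaves are replaced with constants.

The replacement sets the table literals to $\bot$, as the first query does, and the pointer literals to $\top$, as the second does. The circuit need not compute any quantification under this mixed replacement. Its value is nevertheless bounded from below by the first query and from above by the second.

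**Proposition 4.** Let $w=\lfloor\eta k/10\rfloor$. Every separator has size at least $2^{w-1}$.

This is an instance of lifting from resolution width to monotone circuits, and we do not claim it as new. We prove it to obtain the exact form we need. The proof follows the approximation method of Razborov (1985), with the sunflower arguments of Lovett et al. (2022) and de Rezende and Vinyals (2025).

## 6. Populations and Hazards

Suppose we evaluate $\Gamma$ on a population $\gamma$ in Kleene's three-valued logic, treating unmentioned features as unknown. By induction on the circuit, the output is 1 if $\Gamma(\gamma)=1$, is 0 if $\Gamma(\gamma^+)=0$, and is unknown otherwise. An unknown output on a positive population is a *1-hazard*. On a negative population it is a *0-hazard*. Conditions (a) and (b) of Proposition 1 exclude these two types of hazard, respectively.

**Corollary 2.** The classifier $\Delta$ has a circuit of size $O(n^2)$ without 0-hazards and a circuit of size $O(n^2)$ without 1-hazards. Every circuit for $\Delta$ over $\wedge,\vee,\neg$ that has neither type of hazard has size $2^{\Omega(n^{1/3}/\log^{2/3}n)}$.

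That is, one small circuit recognizes all negative populations and another recognizes all positive ones, but no small circuit does both. An algorithm can still evaluate the two circuits and keep whichever answer is known. A three-valued circuit cannot test whether a value is unknown, and the corollary shows that there is no cheap way around this.

## 7. Concluding Remarks

We identified the arity at which the two procedures for quantifying literals from SDDs can no longer be merged. Merging takes linear time up to arity three and can require exponential size at arity four, even for canonical SDDs. The hard SDDs are close to OBDDs, since only $O(\log n)$ vtree nodes carry decisions that are not OBDD decisions.

We have not determined the optimal exponent. In terms of the SDD size $s$, our lower bound is $2^{s^{1/6-o(1)}}$, while listing all prime implicants gives a two-sided circuit of size $2^{O(s)}$.

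## Appendix A. Lemmas

These lemmas are used to prove Proposition 4. Recall that $w=\lfloor\eta k/10\rfloor$.

Let $W\subseteq V$ have at most $2w$ vertices. Then $G-W$ has a component with more than $k/2$ vertices. Otherwise, applying expansion to each component would give $\eta(k-|W|)\le3|W|$, and so $|W|\ge\eta k/4>2w$. Call this component $K(W)$. Note that $K(W')\subseteq K(W)$ when $W\subseteq W'$ and $|W'|\le2w$, and that $K(\emptyset)=V$.

A labeling $\lambda$ of $W$ is *good* if some $f:E\to\{0,1\}$ satisfies two conditions:

- At each $v\in W$, the restriction of $f$ to the edges of $v$ is $\lambda(v)$.
- The restriction of $f$ is a label at every vertex except one, and that vertex lies in $K(W)$.

The first lemma is the standard local consistency argument for parity constraints on expanders.

**Lemma 1.** The empty labeling is good. A good labeling of $W$ violates no edge inside $W$, and its restrictions are good. It extends to a good labeling of any $W'\supseteq W$ with $|W'|\le2w$.

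*Proof.* The function $f=0$ fails only at $v_0$, which gives the first claim. The next two claims follow by keeping the same $f$.

For the last claim, take a path inside $K(W)$ from the exceptional vertex to a vertex of $K(W')$, and flip $f$ along it. This changes no edge at $W$ and moves the exceptional vertex into $K(W')$. The new $f$ defines the required labeling of $W'$. ∎

The second lemma is the spread lemma, which comes from work of Alweiss et al. (2021) and Rao (2020). We quote it from Bell, Chueluecha and Warnke (2021, Theorem 3).

**Lemma 2.** There is a constant $B\ge1$ with the following property. Let $j\ge2$, let $0<\delta,\varepsilon\le1/2$, and let $R\ge B\delta^{-1}\log(j/\varepsilon)$. Let $\mathcal S$ be a family of at least $R^j$ sets of size $j$, such that each nonempty set $U$ is contained in at most $R^{j-|U|}$ of them. If each element is chosen independently with probability $\delta$, then the chosen elements include a member of $\mathcal S$ with probability greater than $1-\varepsilon$.

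The statement also holds for $j=1$, since $(1-\delta)^R<e^{-\delta R}\le\varepsilon$. We use
$$\delta=1/4,\qquad R=m/4,\qquad\varepsilon=2^{-w}(km+1)^{-2w}.$$
For large $k$ we have $km+1\le k^3$, so $\log(2w/\varepsilon)\le8w\log k\le k\log k$. The condition on $R$ therefore holds for all $j\le2w$.

A *partial pointer* is a set $\tau\subseteq V\times[m]$ with at most one pair per vertex and at most $2w$ pairs in all. It is *good under* table $y$ if the labeling $v\mapsto y(v,a)$, for $(v,a)\in\tau$, is good. The third lemma lets us shrink a large family of partial pointers with little effect on a random table.

**Lemma 3.** Let $\mathcal F$ consist of more than $R^j$ partial pointers of size $j\ge1$. There is a partial pointer $\tau_0$, contained in at least two members, such that for a uniformly random table $y$,
$$\Pr[\tau_0\text{ is good under }y\text{, but no member containing }\tau_0\text{ is}]\le\varepsilon.$$

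*Proof.* Choose $\tau_0$ maximal among the sets contained in more than $R^{j-|\tau_0|}$ members. The empty set qualifies, and no set of size at least $j$ does. Hence $|\tau_0|<j$ and at least two members contain $\tau_0$. By maximality, the family
$$\mathcal S=\{\tau\setminus\tau_0:\tau_0\subseteq\tau\in\mathcal F\}$$
satisfies the hypotheses of Lemma 2 with set size $j-|\tau_0|$.

Fix any values of $y$ on $\tau_0$ that make $\tau_0$ good. By Lemma 1, for each member $\tau\supseteq\tau_0$ we can prescribe labels on $\tau\setminus\tau_0$ that would make $\tau$ good. Call it a *success* if the remaining entries of $y$ meet all prescriptions of some such member. These entries are independent and uniform.

Fix a pair $(v,a)\notin\tau_0$, and change every prescription at this pair to the first label of $v$. We claim that the probability of success does not increase. Condition on all other entries, and call a member *alive* if its prescriptions at the other pairs are met.

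- If no member is alive, success is impossible both before and after the change.
- If some alive member omits $(v,a)$, success is certain both before and after.
- Otherwise, success has probability at least $1/4$ before and exactly $1/4$ after.

This proves the claim. Make the change at every pair. Success now means that the pairs receiving their first label include a member of $\mathcal S$. By Lemma 2, this has probability at least $1-\varepsilon$. ∎

## Appendix B. Proofs

**Proof of Proposition 1.** A world satisfies $\omega^+=\omega$, so (a) and (b) together imply equivalence.

Now suppose that $\Gamma$ is equivalent to $\varphi$. Every world $\omega$ extending a term $\gamma$ satisfies $\gamma\subseteq\omega\subseteq\gamma^+$. By monotonicity, $\Gamma(\gamma)=1$ implies $\gamma\models\varphi$, and $\Gamma(\gamma^+)=0$ implies $\gamma\models\neg\varphi$.

Given $\omega$ and $L$, let $\gamma=\omega\setminus\bar L$, so that $\gamma^+=\omega\cup L$. At $\omega$, the two substituted circuits of Definition 1 take the values $\Gamma(\gamma)$ and $\Gamma(\gamma^+)$. Every term has the form $\omega\setminus\bar L$ for some $\omega$ and $L$. Both claims now follow from (1). ∎

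**Proof of Theorem 1.** We use two facts.

First, let $\Gamma'$ be the De Morgan negation of $\Gamma$. Then $\Gamma'(\gamma)=1-\Gamma(\gamma^+)$ and $\Gamma'(\gamma^+)=1-\Gamma(\gamma)$. So if $\Gamma$ satisfies (a) and (b) for $\varphi$, then $\Gamma'$ satisfies them for $\neg\varphi$.

Second, if two formulas share no variables and each is consistent with a term $\gamma$, then their conjunction is consistent with $\gamma$.

Working bottom up, we build for each node a circuit satisfying (a) and (b), together with its De Morgan negation. Literals and constants are kept.

For a decomposable conjunction in a Decision-DNNF, conjoin the circuits of its children. Condition (a) is immediate, and (b) follows from the second fact.

For a decision node $\varphi$ with $a\le3$ elements, use (2) with the circuits already built for the subs. A nonempty $I$ has size $1$, $a-1$ or $a$. For $p_I$ we accordingly use the circuit of a prime, the negated circuit of a prime, or $\top$. The decisions of a Decision-DNNF are the case $a=2$.

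To check (a), let $\gamma\models\varphi$, and let $I$ index the primes consistent with $\gamma$. Then $I\ne\emptyset$ and $\gamma\models p_I$. For $i\in I$ we also have $\gamma\models s_i$. Otherwise the second fact would make $\gamma$ consistent with $p_i\wedge\neg s_i$, which implies $\neg\varphi$. By induction, the disjunct for $I$ has value 1 on $\gamma$.

To check (b), suppose that the disjunct for some $I$ has value 1 on $\gamma^+$. By induction, $\gamma$ is consistent with $p_I$ and with each $s_i$ for $i\in I$. By the second fact, it is consistent with some $p_i\wedge s_i$. Hence $\gamma\not\models\neg\varphi$.

The work at each node is proportional to its number of children. Proposition 1 completes the proof. ∎

**Proof of Proposition 2.**

*The vtree.* Order the variables vertex by vertex, listing the pointer variables of $v$ and then its table variables. Put the data variables last. Let $\mathcal V_h$ be the right-linear vtree for this order. For $j=h-1,\dots,0$, let $\mathcal V_j$ have left subtree $\mathcal V_{j+1}$ and right leaf $T_{j+1}$. We use the vtree $\mathcal V_0$.

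*The functions.* For $0\le j\le h$, strings $\rho,c\in\{0,1\}^j$ and a bit $b$, define
$$g[\rho,c,b]=\begin{cases}c_i&\text{if }\sigma\text{ first differs from }\rho\text{ at position }i\le j,\\[2pt] b\oplus Z_\sigma\oplus\bigoplus_{i>j}\sigma_iT_i&\text{if }\sigma\text{ starts with }\rho.\end{cases}$$
This is a function of the variables in $\mathcal V_j$. For $j=0$ and $b=0$ it is $\Delta$.

*The decision nodes.* Let $j<h$ and $q=b\oplus Z_\sigma\oplus\bigoplus_{i>j+1}\sigma_iT_i$. A bar on a string complements all its bits. The definition gives the following values.

| Function | $\sigma$ first differs from $\rho$ at $i$ | $\sigma$ starts with $\rho0$ | $\sigma$ starts with $\rho1$ | Sub |
|---|---|---|---|---|
| $g[\rho,c,b]$ | $c_i$ | $q$ | $q\oplus T_{j+1}$ | |
| $g[\rho0,c0,b]$ | $c_i$ | $q$ | $0$ | $\top$ |
| $g[\rho0,\bar c0,\bar b]$ | $\bar c_i$ | $\bar q$ | $0$ | $\bot$ |
| $g[\rho1,0^{j+1},b]$ | $0$ | $0$ | $q$ | $\bar t_{j+1}$ |
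| $g[\rho1,0^{j+1},\bar b]$ | $0$ | $0$ | $\bar q$ | $t_{j+1}$ |

Exactly one of the last four functions is true on each assignment. Pairing them with the listed subs gives $g[\rho,c,b]$. After dropping inconsistent primes, this is a decision node at the root of $\mathcal V_j$ with at most four elements. It is compressed because its subs are distinct.

*The number of nodes.* Expand $\Delta$ recursively in this way, and count the triples $(\rho,c,b)$ reached with $|\rho|=j$. Appending a 1 to $\rho$ resets $c$ to zeros, leaving two choices for $(c,b)$. Appending a 0 at most doubles the number of choices.

There are $2^{i-1}$ strings $\rho$ whose last 1 is at position $i$, and each has at most $2^{j-i+1}$ choices. The string $0^j$ has at most $2^j$ choices. The total is at most $(j+1)2^j$. Over all levels, we reach $O(h2^h)$ triples.

*The last level.* Let $|\rho|=h$ and write $\rho=(\alpha,a,a')$ with $|\alpha|=r$. We build an OBDD for $g[\rho,c,b]$. The $r$ parities
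$$\pi_{\alpha_1\cdots\alpha_{i-1}0}(\lambda),\qquad i=1,\dots,r,$$
determine whether $\sigma$ starts with $\alpha$, and if not, where it first differs. Each of them is a sum modulo 2 of bits from the labels $\lambda(v)$. They can therefore be accumulated one vertex at a time.

If $\alpha$ names an edge $uv$, we also compare $x(u)$ with $a$ and $x(v)$ with $a'$. For each comparison we store one of three outcomes: equality, or the value of $c$ at the first differing position. If $\alpha$ names no edge, then $\sigma$ never starts with $\alpha$ and no comparison is needed.

There are thus at most $9\cdot2^r=O(k)$ states between consecutive vertices. From each state, the OBDD reads $x(v)$ and then the two variables of $y(v,x(v))$, using $O(m)$ nodes. After the last vertex, it either knows the output $c_i$, or reads $Z_\rho$ and outputs $b\oplus Z_\rho$. Its size is $O(k^2m)$. Reducing it gives the canonical SDD for $\mathcal V_h$.

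*The total.* Trimming the upper nodes and merging identical nodes increases neither size nor arity. The result is compressed and trimmed, hence canonical. Its size is
$$O(h2^h\cdot k^2m)=O(k^3m^3\log k)=O(k^6\log^4k)=O(n^2).$$
Every step takes polynomial time. ∎

**Proof of Proposition 3.** Let $\Gamma$ be the circuit. Let $M$ contain both literals of each pointer variable, together with $\bar t_1,\dots,\bar t_h$. Keep the positive data literals, replace the literals in $M$ with $\top$, and replace all other literals with $\bot$. The resulting circuit $C$ is monotone. On a set of addresses $A$ it has value $\Gamma(M\cup z(A))$, where $z(A)=\{z_\rho:\rho\in A\}$.

Fix pointers $x$. Let $\omega$ be a world with pointers $x$, data $P_x$, all masks false, and any table. The term $\gamma=\omega\setminus\bar L_1$ consists of the pointer literals of $x$, the literals $z(P_x)$, and the negative mask literals. Every completion of $\gamma$ selects an address in $P_x$, so $\gamma\models\Delta$. Since $\Gamma$ supports $\forall L_1$, (1) gives $\Gamma(\gamma)=1$. As $\gamma\subseteq M\cup z(P_x)$, the circuit $C$ accepts $P_x$.

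Fix a table $y$. Let $\omega$ be a world with table $y$, data $N_y$, all masks false, and any pointers. The term $\omega\setminus\bar L_2$ consists of the table literals of $y$, the literals $\bar z_\rho$ for $\rho\notin N_y$, and the negative mask literals. Every completion selects an address outside $N_y$, so this term implies $\neg\Delta$. Since $\Gamma$ supports $\exists L_2$, (1) gives $\Gamma(\omega\cup L_2)=0$. As $M\cup z(N_y)\subseteq\omega\cup L_2$, the circuit $C$ rejects $N_y$. ∎

**Proof of Proposition 4.** Suppose that some separator has size less than $2^{w-1}$. Then there is a separator with fewer than $2^{w-1}$ gates, all binary.

Say that a family of partial pointers *fires on* $x$ if some member is contained in $\{(v,x(v)):v\in V\}$. Say that it *fires on* $y$ if some member is good under $y$.

We assign a family to each node. Its members will have size at most $w$, and at most $R^j$ of them will have size $j$, for each $j\ge1$. While doing so, we discard some pointers and tables. The following invariants will hold for all $x$ and $y$ that remain:

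- (i) If the node accepts $P_x$, its family fires on $x$.
- (ii) If its family fires on $y$, the node accepts $N_y$.

*Leaves.* The leaf $\top$ receives $\{\emptyset\}$. The leaf $z_{(e,a,a')}$, with $e=uv$, receives the single member $\{(u,a),(v,a')\}$. The leaf $\bot$ and leaves whose address names no edge receive the empty family. Both invariants hold, since a good labeling violates no edge inside its domain.

*Gates.* We proceed in three steps.

1. At an $\vee$-gate, take the union of the two families. At an $\wedge$-gate, take all unions $\tau\cup\tau'$, one member from each family, that are partial pointers. Invariant (i) is preserved. So is (ii), because restrictions of good labelings are good.

2. While more than $R^j$ members have some size $j\ge1$, apply Lemma 3 to them, and replace those containing $\tau_0$ with $\tau_0$. This preserves (i). To preserve (ii), discard the tables in the event of Lemma 3. Each replacement reduces the number of members, so there are at most $(km+1)^{2w}$ replacements. The discarded fraction of all tables is at most $2^{-w}$.

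3. Delete the members of size greater than $w$. This preserves (ii). To preserve (i), discard every $x$ that contains a deleted member. A member of size $j$ lies in a fraction $m^{-j}$ of all $x$. The discarded fraction is therefore at most $\sum_{j>w}(R/m)^j=\sum_{j>w}4^{-j}\le2^{-w}$.

*The output.* Over all gates, we discard less than half of the $x$ and less than half of the $y$. By (i), the output family fires on more than half of the $x$. Its nonempty members account for a fraction of at most $\sum_{j\ge1}4^{-j}=1/3$, so it must contain $\emptyset$. It then fires on every table. By (ii), the separator accepts some $N_y$, which is a contradiction. ∎

**Proof of Theorem 2.** The first part is Proposition 2. By Propositions 3 and 4, a circuit as in the second part has size at least $2^{w-1}=2^{\Omega(k)}$. Since $n=\Theta(k^3\log^2k)$, we have $k=\Theta(n^{1/3}/\log^{2/3}n)$. ∎

**Proof of Corollary 1.** Theorem 1 turns such an SDD into a two-sided circuit of proportional size, to which Theorem 2 applies. ∎

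**Proof of Corollary 2.** By Proposition 1, the two circuits of Darwiche and Marquis (2021) recalled in Section 3 give the upper bounds. De Morgan's laws hold in Kleene's logic, so a hazard-free circuit over $\wedge,\vee,\neg$ yields a hazard-free NNF circuit of proportional size. That circuit is two-sided by Proposition 1, and Theorem 2 applies. ∎

## References

Akshay, S., Arora, J., Chakraborty, S., Krishna, S., Raghunathan, D., & Shah, S. (2019). Knowledge compilation for Boolean functional synthesis. In *Proc. of FMCAD'19*.

Alweiss, R., Lovett, S., Wu, K., & Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3).

Bell, T., Chueluecha, S., & Warnke, L. (2021). Note on sunflowers. *Discrete Mathematics*, 344(7). arXiv:2009.09327.

Bova, S. (2016). SDDs are exponentially more succinct than OBDDs. In *Proc. of AAAI'16*.

Darwiche, A. (2011). SDD: A new canonical representation of propositional knowledge bases. In *Proc. of IJCAI'11*, 819–826.

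Darwiche, A., & Hirth, A. (2020). On the reasons behind decisions. In *Proc. of ECAI'20*, 712–720.

Darwiche, A., & Marquis, P. (2021). On quantifying literals in Boolean logic and its applications to explainable AI. *J. Artif. Intell. Res.*, 72, 285–328.

de Rezende, S. F., & Vinyals, M. (2025). Lifting with colourful sunflowers. In *Proc. of CCC'25*.

Eichelberger, E. B. (1965). Hazard detection in combinational and sequential switching circuits. *IBM J. Res. Dev.*, 9(2).

Garg, A., Göös, M., Kamath, P., & Sokolov, D. (2020). Monotone circuit lower bounds from resolution. *Theory of Computing*, 16.

Göös, M., Kamath, P., Robere, R., & Sokolov, D. (2019). Adventures in monotone complexity and TFNP. In *Proc. of ITCS'19*.

Huffman, D. A. (1957). The design and use of hazard-free switching networks. *J. ACM*, 4(1).

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., & Sreenivasaiah, K. (2019). On the complexity of hazard-free circuits. *J. ACM*, 66(4).

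Ikenmeyer, C., Komarath, B., & Saurabh, N. (2023). Karchmer–Wigderson games for hazard-free computation. In *Proc. of ITCS'23*.

Itsykson, D., & Sokolov, D. (2020). Resolution over linear equations modulo two. *Ann. Pure Appl. Logic*, 171(1).

Jukna, S. (2021). Notes on hazard-free circuits. *SIAM J. Discrete Math.*, 35(2).

London Arazi, L., & Shpilka, A. (2024). On the complexity of hazard-free formulas. arXiv:2411.09026.

Lovett, S., Meka, R., Mertz, I., Pitassi, T., & Zhang, J. (2022). Lifting with sunflowers. In *Proc. of ITCS'22*.

Morgenstern, M. (1994). Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Combin. Theory Ser. B*, 62(1).

Rao, A. (2020). Coding for sunflowers. *Discrete Analysis*, 2020(2).

Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281(4), 798–801.
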